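# A Sharp Approximability Threshold for Placing Periodically Operated Storage in DC Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the problem of choosing indivisible storage devices under a budget in a dc power network. The devices are lossless, limited in energy, and operated periodically to minimize a convex generation cost. The value of a placement need not be submodular, but we show that its approximability is governed by one ratio. Let $b$ be the budget in units of the most expensive device. Let $r$ be the *congestion dimension*, one plus a headroom-weighted count of the lines, computed from the dispatch without storage. If $b>r$, every fractional plan can be replaced by an affordable placement that overloads no line and retains a fraction $(1-\sqrt{r/b})^2$ of its savings in all scenarios simultaneously. A randomized polynomial-time rounding retains a fraction $1-O(\sqrt{r/b})$, and a positive constant whenever $b/r\ge\kappa$ for a fixed $\kappa>1$. These bounds do not otherwise depend on the network, the horizon, or the number of scenarios, and they cover convex risk measures. The threshold is sharp: for each $\kappa<1$, it is NP-hard to attain any positive fraction of the optimum on instances with $b/r\ge\kappa$. The square-root rate is also optimal for the worst-case objective, unless NP = RP.**

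***Index Terms*—Approximation algorithms, energy storage, power grids, randomized rounding, zonotopes.**

## I. Introduction

THE benefit of a storage device depends on where it is connected, because congested lines restrict when it can charge and whom it can serve. It also depends on the other devices. Two batteries may compete for the same price spread, or each may be useless until the other relieves a line. A planner who buys whole devices under a budget therefore faces a combinatorial problem with both substitutes and complements. We ask when this problem can be solved nearly optimally.

### A. Related Work

When capacity is divisible, storage placement is a convex program, and its structure and marginal values are well studied [2], [3]. For discrete siting, staged and greedy heuristics were proposed in [4], [5]. Sun *et al.* [6] analyzed the location of a single battery. Qin *et al.* [1] obtained a $(1-1/e)$-approximation for instances with a submodular value function. They also showed that submodularity can fail on two buses, and gave a test for it that takes exponential time in the worst case. General Shapley–Folkman bounds [7] need no submodularity, but they grow with the number of coupling constraints, hence with the numbers of periods and scenarios.

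Our methods are related to sparsification and discrepancy theory. Building on spectral sparsification [8], Allen-Zhu *et al.* [9] and Lau and Zhou [10] rounded sums of rank-one matrices under a budget. We need the corresponding statement for sums of segments, called zonotopes, and it does not follow from a matrix inequality. Reis and Rothvoss [11] proved that a zonotope in dimension $\nu$ is approximated by $O(\nu/\varepsilon^2)$ of its segments. Their segments are freely rescaled, whereas our devices have fixed sizes and prices, and their construction takes exponential time.

We take from [11] the use of the volume of a Minkowski difference, and its separate convexity. Our transform of convex bodies is a randomized relative of Banaszczyk's [12]. The idea of preserving directional variations under such a transform is due to Guo *et al.* [13]. Tilting a sampling law by a volume appears in [14].

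### B. Proposed Work and Its Contributions

We compare the budget $b$ with a congestion dimension $r$. Power balance contributes one to $r$. So does each line that storage can affect and that is ever congested without storage. Any other line contributes a fraction that decreases with its headroom.

First, we prove a geometric theorem: an independent sample of the segments of a zonotope can be completed, by adding few segments, so that it contains a slightly smaller copy of the whole zonotope. Second, we deduce that whole devices lose only an $O(\sqrt{r/b})$ fraction of the savings of any fractional plan. Third, we attain this order in randomized polynomial time. Fourth, we prove matching hardness results. Table I summarizes the conclusions.

TABLE I. SUMMARY OF THE RESULTS, WITH $\delta=\sqrt{r/b}$

| Question | Regime | Result |
|---|---|---|
| Savings retained by whole devices | $b>r$ | At least $(1-\delta)^2$ in every scenario (Theorem 2) |
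| Polynomial-time rounding | $b/r\ge\kappa>1$ | $\max\{1-5\delta,(1-\delta^2)^2/16\}$, with $\delta$ rounded up to a rational (Theorem 3) |
| Any positive ratio | $b/r\ge\kappa$, for a fixed $\kappa<1$ | NP-hard with one scenario and two periods (Theorem 4) |
| Ratio above $1-c_0/\sqrt\kappa$ | $b/r\ge\kappa\ge1$ | NP-hard for the worst-case objective (Theorem 5) |

These results use the ideal device of [1] with the periodic boundary condition of [2], [5], [6]. If devices start empty, as in [1], the guarantees hold up to the cost of one initial charge, and this term cannot be dropped. Power ratings with a common duration cost at most a factor of three (Proposition 1).

### C. Notation

We write $\mathbf 1$ for the all-one vector and $\mathbf 1_j$ for a coordinate vector. A set is identified with its indicator vector. For a vector $v$, $[v]$ denotes the segment from $-v/2$ to $v/2$. Sums of sets are Minkowski sums. We use the cancellation law: if $B$ and $C$ are nonempty, compact and convex and $K+C\subseteq B+C$, then $K\subseteq B$. We set $0/0:=0$.

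## II. Problem Formulation

### A. Power Flow and Storage Models

Consider a connected dc network with $n$ buses, $m$ lines, shift-factor matrix $H\in\mathbb R^{m\times n}$, and finite line ratings $\ell$. An injection $p_t$ is feasible if
$$\mathbf 1^\top p_t=0,\qquad |Hp_t|\le\ell. \tag{1}$$
Let $G$ be the matrix whose row $0$ is $\mathbf 1^\top$ and whose rows $1,\dots,m$ are those of $H$.

Each candidate device $e$ in a finite set $\Omega$ has a bus $i(e)$, a capacity $\bar x_e>0$, and a cost $c_e\in(0,1]$. Several candidates may share a bus. The budget is $b$, with $0<b\le c(\Omega)$. A *plan* is a vector $y\in[0,1]^\Omega$, and a *placement* is a set $X\subseteq\Omega$. A plan is *affordable* if $c^\top y\le b$.

We measure the state of charge from its midpoint, so that device $e$ holds the energy $\bar x_e(y_e/2+s_{e,t})$. A schedule $s$ over $T$ periods is *admissible* for $y$ if
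$$|s_{e,t}|\le y_e/2\quad\forall e,t,\qquad s_{T+1}=s_1. \tag{2}$$
The discharge in period $t$ is $u_{e,t}=\bar x_e(s_{e,t}-s_{e,t+1})$.

### B. Dispatch and Placement

Each of finitely many scenarios $\omega$ specifies demands $d_t^\omega$ and a closed proper convex cost $C^\omega$ of the generation schedule $g=(g_1,\dots,g_T)$. The value $+\infty$ encodes generator and ramping limits. Define
$$J^\omega(y):=\min_{g,s}\Big\{C^\omega(g):\ (1),\ (2),\ p_t=g_t-d_t^\omega+\sum_e u_{e,t}\mathbf 1_{i(e)}\Big\}. \tag{3}$$
We assume that $J^\omega(0)$ is finite and fix an optimal dispatch $g^{0,\omega}$ without storage. The savings are $V^\omega(y):=J^\omega(0)-J^\omega(y)$, and $V(y)$ is the vector of savings over the scenarios. The placement problem is
$$\mathrm{OPT}:=\max\{U(V(X)):\ X\subseteq\Omega,\ c(X)\le b\}, \tag{4}$$
where $U$ is concave and nondecreasing with $U(0)=0$. Examples are the mean, the minimum over scenarios (the *worst-case objective*), and the mean less a nonnegative multiple of a normalized convex risk measure. Allowing all affordable plans in (4) gives a convex program, which we call the *relaxation*.

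### C. Congestion Dimension

The *signature* of device $e$ is $a_e:=\bar x_eG\mathbf 1_{i(e)}$, and $A$ is the matrix with these columns. The *swing* of a plan in row $j$ is $w_j(y):=\sum_e y_e|a_{e,j}|$. Let $\bar w_j$ be its maximum over affordable plans, which is the value of a fractional knapsack problem. The *headroom* is
$$h_0:=0,\qquad h_j:=\min_{\omega,t}\big(\ell_j-|(H(g_t^{0,\omega}-d_t^\omega))_j|\big),\quad j\ge1.$$

*Definition 1:* The *congestion dimension* is
$$r:=\sum_{j=0}^m\frac{\bar w_j}{\bar w_j+h_j}.$$

Thus $1\le r\le m+1$. If $m_0$ lines are ever congested without storage, then $r\le1+m_0+\sum_{j:h_j>0}\bar w_j/h_j$. A line is counted once, however often it is congested. Unlike the small storage condition of [1], a bound on $r$ allows storage to change the congestion pattern.

## III. Structures of Storage Fleets

### A. Reduction to Containment

Define
$$Z(y):=\sum_e y_e[a_e],\qquad M:=\sum_j h_j[\mathbf 1_j].$$
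The zonotope $Z(y)$ is the set of aggregate states $As_t$ that the plan can occupy. The box $M$ describes the errors that the lines can absorb.

*Lemma 1 (Replication):* Let $(g,s)$ be feasible in (3) for $y$, and let $\alpha\in[0,1]$. If a schedule $s'$ is admissible for $X$ and
$$\alpha As_t-As'_t\in(1-\alpha)M\quad\forall t, \tag{5}$$
then $V^\omega(X)\ge\alpha\,(J^\omega(0)-C^\omega(g))$. Such a schedule exists if every point $\alpha As_t$ lies in $Z(X)+(1-\alpha)M$.

It therefore suffices to find an affordable $X$ with
$$\alpha Z(y)\subseteq Z(X)+(1-\alpha)M. \tag{6}$$
The horizon, the demands, and the generation costs enter (6) only through $M$.

### B. Volumes and Projections

In a linear space $L$ of dimension $\nu\ge1$, a *body* is a compact convex set of positive volume that is symmetric about the origin. For $v\in L\setminus\{0\}$, let $\pi_v$ be the orthogonal projection along $v$, and put
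$$S_v(K):=\|v\|\operatorname{vol}_{\nu-1}(\pi_vK),\qquad \psi_v(K):=\frac{S_v(K)}{\operatorname{vol}K}.$$
For nonempty compact convex $K$ and $t\ge0$, Fubini's theorem gives
$$\operatorname{vol}(K+t[v])=\operatorname{vol}K+tS_v(K). \tag{7}$$
Hence $1/\psi_v(K)$ is the mean length of the chords of $K$ parallel to $v$, in units of $v$. The next lemma explains why $r$ acts as a dimension.

*Lemma 2:* Let $y\ge0$ be nonzero, let $N=\sum_jn_j[\mathbf 1_j]$ with $n_j\ge0$, and let $R\ge\sum_jw_j(y)/(w_j(y)+n_j)$. With volumes taken in the span of $Q:=Z(y)+N$,
$$\sum_{e:y_e>0}y_e\psi_{a_e}(Q)\le R,\qquad \operatorname{vol}(tZ(y)+N)\ge t^R\operatorname{vol}Q\quad(0<t\le1).$$

### C. Sampling and Repair

We round one segment at a time while keeping a body $K$ in reserve. Dropping a segment shrinks the reserve, and installing it enlarges the reserve. The difficulty is to keep the reserve from becoming thin in any direction.

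Fix $a\in L$ and $z\in(0,1)$. For $t\in[0,z]$, let $K_t:=(K+ta/2)\cap(K-ta/2)$ and
$$\Phi_tK:=\begin{cases}K_t+(1-z+t)[a],&t<z\quad\text{(install)},\\ K_z,&t=z\quad\text{(drop)}.\end{cases}$$
Let $\rho$ be the probability measure with density $(1-z)/(1-z+t)^2$ on $[0,z)$ and an atom of mass $1-z$ at $z$.

*Lemma 3:* For every compact convex $K\subseteq L$ and every $v\in L\setminus\{0\}$,
$$\int\operatorname{vol}(\Phi_tK)\,d\rho(t)=\operatorname{vol}K,\qquad\int S_v(\Phi_tK)\,d\rho(t)\le S_v(K).$$

When $\rho$ is tilted by volume, all the ratios $\psi_v$ therefore become supermartingales at once. This yields our main tool.

*Theorem 1 (Sampling and repair):* Let $z\in[0,1]^\Omega$, and let $K$ be a body in a subspace containing every $a_e$ with $z_e>0$. Let $N$ be compact and convex, and let $P$ be a nonempty set with $K+P\subseteq Z(z)+N$. Then there are random sets $X_0\subseteq X\subseteq\{e:z_e>0\}$ such that:

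1) $X_0$ contains each $e$ independently with probability $z_e$;
2) $P\subseteq Z(X)+N$ almost surely;
3) $\Pr(e\in X\setminus X_0)\le z_e\psi_{a_e}(K)$ whenever $z_e>0$.

*Corollary 1:* Let $y$ be affordable and $0\le\alpha<\beta\le1$. There are random sets $X_0\subseteq X$ such that $X_0$ contains each $e$ independently with probability $\beta y_e$, and
$$\alpha Z(y)\subseteq Z(X)+(\beta-\alpha)M,\qquad\mathbb E|X\setminus X_0|\le\frac{\beta r}{\beta-\alpha}.$$

## IV. Near-Optimal Placement Without Submodularity

### A. The Cost of Indivisibility

*Theorem 2:* Suppose that $b>r$. For every affordable plan $y$, there is an affordable placement $X$ satisfying (6) with $\alpha=(1-\sqrt{r/b})^2$. Consequently,
$$V^\omega(X)\ge\big(1-\sqrt{r/b}\big)^2\,V^\omega(y)\quad\forall\omega,$$
and $\mathrm{OPT}$ is at least $\alpha$ times the value of the relaxation.

The same $X$ retains this fraction in any further scenario, of any length, whose optimal dispatch without storage leaves headroom at least $h$. The fraction exceeds $1-1/e$ once $b\ge24r$.

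*Remark 1 (Risk-aware placement):* A guarantee in each scenario is what allows us to treat risk. Submodularity does not suffice for this; see also [15]. If $V^1$ and $V^2$ are the indicators of $1\in X$ and $2\in X$, both are additive, but their mean plus a positive multiple of their minimum is not submodular. In particular, [1, Th. 5] does not hold as stated. We do not use it.

### B. Polynomial-Time Rounding

The bodies in the proof of Theorem 1 may have exponentially long descriptions. A computed solution of the relaxation, however, visits only finitely many aggregate states. For these states, the cheapest *fractional* repair of a sample is a linear program, and Corollary 1 bounds its value. We round that repair by a coarser method, which uses a pessimistic estimator in the sense of [16].

Given a plan $z$, a box $N=\sum_jn_j[\mathbf 1_j]$, and a nonempty finite set $P\subseteq Z(z)$, take volumes in the span of $Z(z)+N$. For plans $v$ that vanish wherever $z$ does, define
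$$K(v):=\bigcap_{x\in P\cup-P}(Z(v)+N-x),\qquad f(v):=\operatorname{vol}K(v),$$
$$\hat f(v):=\operatorname{vol}(Z(\tilde v)+N)\prod_e(1+c_ev_e),\qquad\tilde v_e:=\frac{(1+c_e)v_e}{1+c_ev_e}.$$

**Algorithm 1: Volume rounding of $(z,N,P)$.**

1. Set $v\leftarrow z$.
2. For each $e$ with $0<z_e<1$, set $v_e$ to $0$ or $1$, whichever gives the larger estimate of $f/\hat f$.
3. Return $\{e:v_e=1\}$.

*Lemma 4:* Suppose that the data are rational, $P\subseteq\gamma Z(z)$ with $0<\gamma<1$, and $R\ge\sum_jw_j(2z)/(w_j(2z)+n_j)$. For $\eta>0$, Algorithm 1 can be run in time polynomial in the input size and $1/\eta$ so that, with probability at least $3/4$, its output satisfies $P\subseteq Z(X)+N$ and
$$c(X)\ln2\le c^\top z+R\ln\frac2{1-\gamma}+\eta.$$

**Algorithm 2: Rounding a solution $(y,g^\omega,s^\omega)$ when $\sqrt{r/b}\le\delta<1/5$.**

1. Set $P\leftarrow\{(1-5\delta)As_t^\omega:\ \text{all }t,\omega\}$.
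2. Draw $X_0$, including each $e$ independently with probability $(1-3\delta)y_e$.
3. Minimize $c^\top y'$ over plans $y'$ that vanish on $X_0$, subject to $P\subseteq Z(X_0)+Z(y')+2\delta M$.
4. If $c(X_0)+4c^\top y'>(1-5\delta/6)b$, go to Step 2.
5. Set $X_1\leftarrow\{e:y'_e>1/4\}$, and let $y''$ be $y'$ with these entries set to zero. Using Step 3, write each $x\in P$ as a point of $Z(X_0\cup X_1)+2\delta M$ plus a point $x''\in Z(y'')$.
6. Obtain $X_2$ from Algorithm 1 applied to $(2y'',3\delta M,\{x'':x\in P\})$. Return $X_0\cup X_1\cup X_2$.

*Theorem 3:* Let the data and the headroom be rational, and let $\delta$ be rational with $\sqrt{r/b}\le\delta<1$. Put
$$\alpha=\max\{1-5\delta,\ (1-\delta^2)^2/16\}.$$
Given a rational feasible solution $(y,g^\omega,s^\omega)$ of the relaxation, a randomized algorithm finds, with probability at least $3/4$, an affordable $X$ such that
$$V^\omega(X)\ge\alpha\,(J^\omega(0)-C^\omega(g^\omega))\quad\forall\omega.$$
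In particular, $X$ attains $\alpha$ times the objective value of that solution. The expected running time is polynomial in the input size and $1/(1-\delta)$.

### C. Other Storage Conventions

*Proposition 1:* Suppose that $X$ and $y$ satisfy (6).

1) If devices start empty and their final state is free, then $V^\omega(X)\ge\alpha V^\omega(y)-\Gamma^\omega$. Here $\Gamma^\omega$ is the cost of generating, in the first period only, an extra amount of at most $\bar x_e$ at the bus of each $e\in X$.
2) If (2) is supplemented by power ratings $|s_{e,t+1}-s_{e,t}|\le y_e/\tau$ with a common duration $\tau\ge1$, then $V^\omega(X)\ge(\alpha/3)V^\omega(y)$.

In the model of [1], every bus has an unrestricted generator, so $\Gamma^\omega$ is finite. Both proofs use (6) at only $T+1$ points per scenario, so the rounding of Theorem 3 also applies. Remark 2 in Appendix C shows that the first bound needs an additive term.

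## V. Limits of Approximation

*Theorem 4 (The threshold is sharp):* Fix $\kappa\in(0,1)$. Deciding whether $\mathrm{OPT}>0$ is NP-hard on instances with $b\ge\kappa r$. This holds with one scenario, two periods, identical devices, and one generator with linear cost.

*Theorem 5 (The rate is sharp):* There is an absolute constant $c_0>0$ with the following property. Fix $\kappa\ge1$, and consider instances with $b\ge\kappa r$, identical devices, linear costs, and the worst-case objective. It is NP-hard to distinguish $\mathrm{OPT}\ge1$ from $\mathrm{OPT}\le1-c_0/\sqrt\kappa$. The relaxation has value at least $1$ on all instances of the reduction, so the order of the loss in Theorem 2 is optimal unconditionally.

To combine these results, consider the instances with $b\ge\kappa r$ whose relaxation is a linear program, and assume that NP $\ne$ RP. The best ratio attainable in randomized polynomial time is zero for $\kappa<1$, is positive for $\kappa>1$, and equals $1-\Theta(\kappa^{-1/2})$ as $\kappa\to\infty$.

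## VI. Conclusion

For ideal, periodically operated storage in a dc network, near-optimal placement does not require submodularity. It suffices that the budget buy many devices per congestion dimension. Constant-factor approximation becomes possible once this ratio exceeds one.

The guarantees concern fleets. The polynomial-time bound passes $1-1/e$ only near $b=185r$, so the bound of [1] remains stronger on small instances known to be submodular. Our algorithm uses volume estimation, and we have not tested it numerically. Conversion losses, ac power flow, and the optimal rate for a single scenario remain open.

## Appendix A: Proofs for Section III

*Proof of Lemma 1:* We omit $\omega$. Put $g'=\alpha g+(1-\alpha)g^0$ and $\zeta_t=\alpha As_t-As'_t$. Let $p$, $p^0$, and $p'$ be the injections of $(g,s)$, $(g^0,0)$, and $(g',s')$. Then
$$Gp'_t=\alpha Gp_t+(1-\alpha)Gp_t^0-(\zeta_t-\zeta_{t+1}).$$
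Row $0$ vanishes because $h_0=0$. Row $j\ge1$ has absolute value at most
$$\alpha\ell_j+(1-\alpha)(\ell_j-h_j)+(1-\alpha)h_j=\ell_j.$$
Thus $(g',s')$ is feasible, and the bound follows from convexity of the cost. For the last assertion, choose $s'_t$ separately for each $t\le T$ and set $s'_{T+1}=s'_1$. ■

*Proof of Lemma 2:* Let $L$ be the span of $Q$. The coordinate functionals with $n_j>0$ are independent on $L$, since the corresponding vectors $\mathbf 1_j$ lie in $L$. Extend them to a set $I$ of coordinates that forms a basis of the dual of $L$. Projection onto $\mathbb R^I$ is an isomorphism on $L$. It preserves volume ratios, and hence $\psi$ by (7). We may therefore assume that $L=\mathbb R^I$.

The volume of a zonotope is a homogeneous polynomial of degree $|I|$ in the weights of its segments. By (7) and Euler's identity,
$$\sum_ey_e\psi_{a_e}(Q)+\sum_{j\in I}n_j\psi_{\mathbf 1_j}(Q)=|I|.$$
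The width of $Q$ in coordinate $j$ is $w_j(y)+n_j$, and no chord parallel to $\mathbf 1_j$ is longer. Hence $\psi_{\mathbf 1_j}(Q)\ge1/(w_j(y)+n_j)$, which proves the first inequality.

For $t\le1$, the same $R$ is valid for $ty$. The first inequality then reads $t\frac{d}{dt}\ln\operatorname{vol}(tZ(y)+N)\le R$. Integration gives the second. ■

*Proof of Lemma 3:* If $a=0$, then $\Phi_tK=K$. Otherwise, consider a line parallel to $a$ that meets $K$ in a chord of length $l$, in units of $a$. For $t<z$, the chord of $\Phi_tK$ on this line has length $l+1-z$ if $t\le l$, and is empty if $t>l$. The chord of $\Phi_zK$ has length $\max(l-z,0)$.

If $l\ge z$, the mean length is $z(l+1-z)+(1-z)(l-z)=l$. If $l<z$, then $\rho([0,l])=l/(l+1-z)$, so the mean length is again $l$. Integrating over the lines proves the identity.

The projection of an intersection lies in the intersection of the projections. Thus $\pi_v(\Phi_tK)\subseteq\Phi'_t(\pi_vK)$, where $\Phi'_t$ is the same transform with $\pi_va$ in place of $a$. Applying the identity to $\pi_vK$, in dimension $\nu-1$, proves the inequality. ■

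*Proof of Theorem 1:* We process the devices in a fixed order, maintaining a plan $v$ and a body $B$ with
$$B+P\subseteq Z(v)+N. \tag{8}$$
Initially $v=z$ and $B=K$. Devices with $z_e=1$ are put in both $X_0$ and $X$, and those with $z_e=0$ in neither.

For any other $e$, use the transform with $a=a_e$ and parameter $z_e$. Draw $t$ from
$$\frac{\operatorname{vol}(\Phi_tB)}{\operatorname{vol}B}\,d\rho(t),$$
which is a probability measure by Lemma 3. The new set $B'=\Phi_tB$ is almost surely a body.

If $t<z_e$, put $e$ in $X$ and set $v_e=1$. Since $B_t+t[a_e]\subseteq B$, we have $B'\subseteq B+(1-z_e)[a_e]$, so (8) persists. If $t=z_e$, set $v_e=0$. Then $B'+z_e[a_e]\subseteq B$, and (8) persists by cancellation. At the end, $v=X$ and $0\in B$. This proves assertion 2.

For every nonzero $x$ in the subspace, Lemma 3 gives
$$\mathbb E[\psi_x(B')\mid\text{past}]\le\frac1{\operatorname{vol}B}\int S_x(\Phi_tB)\,d\rho(t)\le\psi_x(B).$$
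Hence $\mathbb E\psi_x(B)\le\psi_x(K)$ at every step.

Given the past, device $e$ is installed with probability $q_e=1-(1-z_e)\operatorname{vol}B_{z_e}/\operatorname{vol}B$. Each chord loses length at most $z_e$, so $\operatorname{vol}B-z_eS_{a_e}(B)\le\operatorname{vol}B_{z_e}\le\operatorname{vol}B$. Therefore
$$z_e\le q_e\le z_e+z_e\psi_{a_e}(B).$$
When $e$ is installed, put it in $X_0$ with probability $z_e/q_e$, using a fresh coin. Conditionally on the entire past, $e$ then belongs to $X_0$ with probability $z_e$. This proves assertion 1. Finally, $\Pr(e\in X\setminus X_0)=\mathbb E(q_e-z_e)\le z_e\psi_{a_e}(K)$. ■

*Proof of Corollary 1:* We may assume that $y\ne0$. Apply Theorem 1 with $z=\beta y$, $P=\alpha Z(y)$, $N=(\beta-\alpha)M$, and $K=(\beta-\alpha)(Z(y)+M)$. By homogeneity and Lemma 2,
$$\sum_ez_e\psi_{a_e}(K)=\frac\beta{\beta-\alpha}\sum_ey_e\psi_{a_e}(Z(y)+M)\le\frac{\beta r}{\beta-\alpha}.\quad■$$

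## Appendix B: Proofs for Section IV

*Proof of Theorem 2:* Put $\delta=\sqrt{r/b}$, and apply Corollary 1 with $\beta=1-\delta$ and $\alpha=\beta^2$. Since $c_e\le1$,
$$\mathbb E\,c(X)\le(1-\delta)b+r/\delta=b.$$
Some outcome $X$ is therefore affordable. It satisfies (6) because $\beta-\alpha\le1-\alpha$. Lemma 1 gives $V(X)\ge\alpha V(y)$, and the assumptions on $U$ give $U(V(X))\ge U(\alpha V(y))\ge\alpha U(V(y))$. ■

*Proof of Lemma 4:* The case $z=0$ is trivial, so assume that $z\ne0$.

*One step.* As in [11, Lemma 15], $f$ is convex in each coordinate. Indeed, let $B$ be $K(v)$ at $v_e=1$. By cancellation, $K(v)$ at $v_e=1-t$ equals $\{x:x+t[a_e]\subseteq B\}$. Its volume is an integral of $\max(l-t,0)$ over the chord lengths $l$ of $B$, which is convex in $t$.

By (7), $\operatorname{vol}(Z(\tilde v)+N)$ is affine in each $\tilde v_e$, so $\hat f$ is affine in each $v_e$. Since $P\cup-P$ is symmetric, $K(v)\subseteq Z(v)+N$. Together with $\tilde v\ge v$, this gives $f\le\hat f$. Consequently, one of the two choices in Step 2 does not decrease $f/\hat f$. If both ratios are estimated within a factor $\exp(\eta/(2|\Omega|))$, the total loss is at most a factor $\exp(\eta)$.

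*Initial and final values.* We have $K(z)\supseteq(1-\gamma)Z(z)+N$ and $\tilde z\le2z$. Lemma 2, applied to $2z$, gives
$$\frac{f(z)}{\hat f(z)}\ge\exp(-c^\top z)\Big(\frac{1-\gamma}2\Big)^R.$$
Hence $f(X)>0$ at the end. The set $K(X)$ is nonempty, symmetric, and convex, so it contains $0$. This means that $P\subseteq Z(X)+N$. Moreover, $1+c_e\ge2^{c_e}$, so
$$\frac{f(X)}{\hat f(X)}\le\prod_{e\in X}(1+c_e)^{-1}\le2^{-c(X)}.$$
Comparing the two displays proves the cost bound.

*Running time.* Each set whose volume is needed is a projection of a rational polytope with a description of polynomial size. We use coordinates on the span as in the proof of Lemma 2. Linear programming decides membership and whether the volume is zero. If the volume is positive, it also supplies inscribed and circumscribed balls of polynomial encoding length. Given these, the algorithm of Dyer *et al.* [17] estimates the volume within a factor $1+\varepsilon$, with failure probability $\varepsilon'$, in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\varepsilon')$. At most $4|\Omega|$ estimates are needed. ■

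*Proof of Theorem 3:* We treat the two values of $\alpha$ separately. By Lemma 1, it suffices to find an affordable $X$ such that $P:=\{\alpha As_t^\omega\}$ lies in $Z(X)+(1-\alpha)M$.

*Case $\alpha=(1-\delta^2)^2/16$.* Put $\sigma=1-\delta^2$ and $\gamma=\sigma/4$, so that $\alpha=\gamma^2$. Apply Lemma 4 with $z=\gamma y$, $N=(1-\alpha)M$, and $\eta=\sigma/10$. Since $2\gamma\le1-\alpha$, we may take $R=r$. Using $-\ln(1-\gamma)\le\sigma/3$ and $1\le r\le\delta^2b$,
$$c(X)\le r+\frac{\sigma b}{\ln2}\Big(\frac14+\frac13+\frac1{10}\Big)\le\delta^2b+\sigma b=b.$$

*Case $\alpha=1-5\delta>0$.* Run Algorithm 2. Step 3 is a linear program, with a separate representation for each point of $P$. Apply Corollary 1 with $\beta=1-3\delta$. The set $X\setminus X_0$ that it provides is feasible in Step 3, so $\mathbb E\,c^\top y'\le r/(2\delta)\le\delta b/2$. Therefore
$$\mathbb E[c(X_0)+4c^\top y']\le(1-\delta)b.$$
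By Markov's inequality, each trial passes Step 4 with probability at least $\delta/6$. The expected number of trials is at most $6/\delta\le6\sqrt{|\Omega|}$.

After Step 4, the vector $4y''$ is an affordable plan. Hence
$$\sum_j\frac{w_j(4y'')}{w_j(4y'')+3\delta h_j}\le\sum_j\frac{\bar w_j}{\bar w_j+3\delta h_j}\le\frac r{3\delta}\le\frac{\delta b}3.$$
Apply Lemma 4 with $\gamma=1/2$, $R=\delta b/3$, and $\eta=1/10$. Since $\delta b\ge1$,
$$c(X_2)\le4c^\top y''+\frac{2\delta b}3+\frac{\delta b}6.$$
Also, $c(X_1)\le4c^\top(y'-y'')$. The total cost is thus at most $c(X_0)+4c^\top y'+5\delta b/6\le b$. The three sets are disjoint, and the two boxes sum to $5\delta M=(1-\alpha)M$. This gives the required containment. ■

*Proof of Proposition 1:* Let $(g,s)$ be optimal for $y$ under the relevant convention.

1) Choose $s'_1,\dots,s'_{T+1}$ within the capacities of $X$ so that (5) holds, and form $g'$ as in Lemma 1. Replace $s'_1$ by the empty state. For each $e\in X$, add $\bar x_e(s'_{e,1}+1/2)$ to the first-period generation at its bus. No injection changes, and the added cost is $\Gamma^\omega$.

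2) Put $q_t=\big(s_{t+1}+(\tau-1)(s_{t+1}-s_t)\big)/3$. Then $|q_{e,t}|\le y_e/2$. By (6), there are states $q'_t$ of $X$ with $\alpha Aq_t-Aq'_t\in(1-\alpha)M$.

For a periodic sequence $x$, let $\mathcal Fx$ be the periodic solution of
$$(\mathcal Fx)_{t+1}=(1-1/\tau)(\mathcal Fx)_t+x_t/\tau.$$
The map $\mathcal F$ is linear, each output is a convex combination of the inputs, and $\mathcal Fq=s/3$. The schedule $s'=\mathcal Fq'$ obeys (2), and $|s'_{e,t+1}-s'_{e,t}|=|q'_{e,t}-s'_{e,t}|/\tau\le1/\tau$. It also satisfies (5) with $\alpha/3$ in place of $\alpha$. The proof of Lemma 1 now applies. ■

## Appendix C: Proofs for Section V

Both reductions use the following networks. There are hubs $0,1,\dots,k$. Each hub $i\ge1$ is joined to hub $0$ by a line of unit susceptance and unit rating. Each device has unit capacity and unit cost, and has its own bus with no generator or load. This bus is joined to hub $i$ by a *spoke* of susceptance $\mu_{e,i}$, where $\mu_e$ is a probability vector. A zero entry means that there is no spoke.

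Let $\phi_t$ be the vector of hub angles, with $\phi_{0,t}=0$. The angle at device $e$ is $\mu_e^\top\phi_t+u_{e,t}$. Eliminating these angles leaves the constraints
$$g_t-d_t+\sum_eu_{e,t}\mu_e=\Lambda\phi_t,\qquad|\phi_{i,t}|\le1. \tag{9}$$
Here $\Lambda$ is the Laplacian of the star on the hubs, with an additional weight $\sum_e\mu_{e,i}\mu_{e,i'}$ on each pair $\{i,i'\}$.

Under (9), every spoke carries at most $3$. Give spoke $j$ the rating $3+m\bar w_j$, noting that $\bar w_j$ does not depend on the ratings. The spoke limits are then redundant, and together they contribute at most $1$ to $r$. Hence
$$r\le k+2. \tag{10}$$

Suppose that every hub has an unrestricted generator, with linear prices $\lambda_t$. By (9), the total cost is
$$\sum_t\lambda_t^\top(d_t+\Lambda\phi_t)-\sum_{e,t}u_{e,t}\,\mu_e^\top\lambda_t. \tag{11}$$
The angles and the devices can then be optimized separately. Summation by parts, with cyclic indices, gives
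$$V^\omega(y)=\frac12\sum_ey_e\sum_t|\mu_e^\top(\lambda_{t+1}-\lambda_t)|. \tag{12}$$

*Proof of Theorem 4:* As is standard for sparse linear systems [18], we reduce from exact cover by 3-sets. Given triples in a set of $3q$ elements, it is NP-hard to decide whether $q$ of them cover the set [19].

Add $q'=\lceil(3q+2)/(1-\kappa)\rceil$ new elements, each with its own singleton set. The $k=3q+q'$ elements are the hubs $1,\dots,k$. Each set gives a device whose vector $\mu_e$ is uniform on that set. One further device $*$ has $\mu_*$ uniform on all $k+1$ hubs. Put $b=q+q'+1$. By (10), $b\ge\kappa r$.

Let $T=2$. Only hub $0$ has a generator, with price $0$ in the first period and $1$ in the second. Let $\phi^\circ_0=0$ and $\phi^\circ_i=-1$ for $i\ge1$. In both periods, hub $i\ge1$ has demand $-(\Lambda\phi^\circ)_i$ and hub $0$ has none.

Add (9) over the two periods. The storage terms cancel, so $\Lambda(\phi_1+\phi_2-2\phi^\circ)$ vanishes at all hubs $i\ge1$. The reduced Laplacian is nonsingular, so $\phi_1+\phi_2=2\phi^\circ$. The line limits then force $\phi_1=\phi_2=\phi^\circ$. An admissible schedule is therefore feasible exactly when
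$$\sum_eu_{e,2}\,\mu_{e,i}=0\quad\forall i\ge1,$$
and it saves $u_{*,2}/(k+1)$.

Positive savings require $*\in X$, and they require the other devices in $X$ to cover all elements. Within the budget, this gives a cover by $q$ triples. Conversely, given such a cover, install it together with the singletons and $*$. Take $u_{*,2}=1$ and $u_{e,2}=-|e|/(k+1)$ for each chosen set $e$. This schedule is feasible and has positive savings. ■

*Proof of Theorem 5:* We use the following result of Feige [20]. Consider formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some absolute $\gamma\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.

*Network.* Let the formula have $q$ variables, and let $\Delta$ be an odd integer in $[5\kappa,7\kappa]$. Each literal receives a block of $\Delta$ left hubs and $\Delta$ right hubs. Each left–right pair in a block receives a device, with $\mu_e$ uniform on the pair. Put $b=q\Delta^2$. By (10), $r\le4q\Delta+2\le5q\Delta$, so $b\ge\kappa r$. All hubs have unrestricted generators with linear prices, and all demands are zero.

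*Prices.* Let $\varepsilon$ be the expected absolute value of the mean of $\Delta$ independent uniform signs. The second and fourth moments and Hölder's inequality give $1\ge\varepsilon\ge(3\Delta)^{-1/2}$.

Fix a block and rational numbers $\xi_e\in[-1,1]$ for its devices. We construct a price sequence under which each device in the block saves $(1+\varepsilon\xi_e)/\Delta^2$ and all other devices save nothing. The construction uses a majority rule similar to that of [21].

Draw independent signs $\chi_{ii'}$ with means $\xi_{ii'}$, and independent uniform signs $\theta_{i'}$ at the right hubs. At each left hub, let $\theta_i$ be the sign of $\sum_{i'}\chi_{ii'}\theta_{i'}$. By symmetry, $\mathbb E[\theta_i\theta_{i'}\mid\chi]=\varepsilon\chi_{ii'}$. Hence
$$\mathbb E|\theta_i+\theta_{i'}|=1+\mathbb E\,\theta_i\theta_{i'}=1+\varepsilon\xi_{ii'}.$$
For each sign vector $\theta$ on the block, use two periods. Prices are zero in the first. In the second, they equal $2\Delta^{-2}\Pr(\theta)\,\theta$ on the block and zero elsewhere. By (12), this gives the required savings. Concatenating such sequences adds their savings, and padding with zero prices changes nothing.

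*Scenarios.* For each clause, concatenate the sequences of its three literals with $\xi=0$. For each variable, create one scenario for every choice of a subset $Y$ of the devices in each of its two blocks. This scenario concatenates the two sequences with $\xi_e=|Y|/\Delta^2-\mathbb 1\{e\in Y\}$. These numbers sum to zero on each block. As $\Delta$ is fixed, the construction has polynomial size.

*Completeness.* If the formula is satisfiable, install the blocks of the true literals. This costs $b$ and saves at least $1$ in every scenario. For any formula, the plan $y=\mathbf 1/2$ also costs $b$ and saves at least $1$ in every scenario.

*Soundness.* Suppose that every assignment violates at least a fraction $\gamma$ of the clauses. Let $X$ be affordable, with worst-case savings $W$. For a variable $v$, let $x_v$ and $x'_v$ be the installed fractions of its two blocks, so that $\sum_v(x_v+x'_v)\le q$. The scenario in which each $Y$ is the installed set gives
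$$D_v:=x_v+x'_v-W\ge\varepsilon\big[x_v(1-x_v)+x'_v(1-x'_v)\big]\ge0. \tag{13}$$
In particular, $W\le1$. We claim that $W\le1-\gamma\varepsilon/24$, and we may assume that $W\ge3/4$.

Call a literal *large* if its installed fraction is at least $1/4$. By the clause scenarios, each clause has a large literal. Call a variable *split* if both of its literals are large. Choose an assignment that makes every large literal of an unsplit variable true. Each violated clause contains a split variable. There are $5q/3$ clauses, so at least $\gamma q/3$ variables are split.

Let $v$ be split. If $x_v+x'_v\ge9/8$, then $D_v\ge1/8$. Otherwise both fractions lie in $[1/4,7/8]$, and (13) gives $D_v\ge7\varepsilon/32$. In either case $D_v\ge\varepsilon/8$. Therefore
$$q(1-W)\ge\sum_vD_v\ge\frac{\gamma q\varepsilon}{24}.$$
Since $\varepsilon\ge(21\kappa)^{-1/2}$, the theorem holds with $c_0=\gamma/110$. ■

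*Remark 2 (Empty initial state):* Take three hubs, so that $r\le4$, and more than $b$ devices whose vectors $\mu_e$ are the vertices of a convex polygon. For each $e$, choose $\theta^e$ with $\mu_e^\top\theta^e>0$ and $\mu_{e'}^\top\theta^e\le0$ for $e'\ne e$. Let scenario $e$ have two periods, with prices $\lambda\mathbf 1$ and $\lambda\mathbf 1+\theta^e$, where $\lambda$ makes all prices positive.

If devices start empty, (11) shows that only device $e$ saves anything in scenario $e$. The uniform plan has positive savings in every scenario, while every affordable placement has zero savings in some scenario. Thus no purely multiplicative version of Theorem 2 holds under this convention, however large $b/r$ is.
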